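# THE NOISE MARGIN OF QUANTIZED COMPONENT ANALYSIS FROM A COMPLETE CONSTELLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider noisy linear mixtures of $n$ components with $M$ equally spaced levels, when all $M^n$ input combinations occur in the data. Let $\Delta$ be the minimum distance between noiseless points and $\varepsilon$ a known Euclidean bound on the noise. We first show that for $\varepsilon<\Delta/10$ the components can be recovered exactly, up to order and reflection, whatever $n$, $M$ and the data dimension may be. Two constructions then limit any further improvement. For three or more binary components, $1/10$ cannot be replaced by any constant above $1/6$. For fixed $M$ and large $n$, noise equal to a constant multiple of $\Delta$ can leave a basis vector uncertain by an amount exponential in $n$.

**Index Terms**— quantized matrix factorization, bounded noise, identifiability, subset sums

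## 1. INTRODUCTION

A receiver that listens to several PAM transmitters sees a finite constellation of points, blurred by noise. If it knows the mixing vectors, it decodes without error as long as the noise stays below half the minimum distance $\Delta$. A blind receiver must also work out which input belongs to which point. The question addressed here is how much of the noise margin this costs.

We show that for a completely observed constellation with equally spaced levels the cost is at most a factor of 5. For three or more binary components it is, in the worst case, at least a factor of 3.

### 1.1. Relation to prior work

Diamantaras, Papadimitriou and Goulianas [1] factorize complete, noiseless data by identifying the basis vectors with the most frequent pairwise differences. They assume that distinct input differences give distinct output differences, and they leave the noisy problem open. Their frequency rule can fail under arbitrarily small noise (Section 4).

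For a single noiseless mixture, the weights can be extracted one at a time, starting from the smallest [2, 3]. The closest results to ours are the stability theorems of Behr, Holmes and Munk [4, Thm. 1.4] and of Behr and Munk [5, Thm. 2.2], stated for normalized non-negative weights. In our notation, [4] identifies the components of one mixture when $2\varepsilon<\Delta/(2n(M-1))$. For several mixtures, [5] needs $2\varepsilon$ to be below both $\Delta/(1+n(M-1))$ and half the smallest gap between the lengths of the basis vectors. Those theorems allow general alphabets and need far fewer observed inputs than ours. For complete data and equally spaced levels, we remove both the factor $n(M-1)$ and the condition on lengths.

Our main tool is a second-moment identity for overlapping boxes. It extends the orthogonality relation for subcube partitions used by O'Donnell and Servedio [6]. Our last construction uses the classical device of comparing even and odd subset sums (cf. [7]).

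## 2. PROBLEM FORMULATION

Let $\mathcal A=\{0,\dots,M-1\}$ with $M\ge2$. A *model* consists of a basis $C=[c_1,\dots,c_n]\in\mathbb R^{m\times n}$, an offset $b\in\mathbb R^m$, and a matrix $S$ with columns $s(1),\dots,s(K)\in\mathcal A^n$. It *fits* the data $x(1),\dots,x(K)$ at noise level $\varepsilon>0$ if

$$\|x(k)-Cs(k)-b\|\le\varepsilon\quad\text{for all }k,\tag{1}$$

in the Euclidean norm. It is *complete* if every element of $\mathcal A^n$ is a column of $S$. No relation between $m$ and $n$ is assumed.

Call $d\in\mathbb Z^n$ *admissible* if $d\ne0$ and all $|d_i|\le M-1$. These are the differences of distinct inputs, so the minimum distance is

$$\Delta=\Delta(C)=\min\{\|Cd\|: d\text{ admissible}\}.$$

Permuting the rows of $S$, or replacing a row $s_i$ by $M-1-s_i$, can be absorbed into $C$ and $b$. Matrices related by such operations are called *equivalent*.

**Noisy Quantized Factorization:** Given $M$, $\varepsilon$, and data fitted by a complete model, find $S$ up to equivalence and estimate $C$.

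At $\varepsilon=\Delta/2$ a sample may lie midway between two points, so the problem is unsolvable even with $C$ known. The assumption made in [1] is

$$Cd\ne Cd'\quad\text{for all admissible }d\ne d'.\tag{2}$$

Our recovery theorem does not need (2), and our two impossibility theorems hold even when it is satisfied.

## 3. ANALYSIS

**Definition 1 (Covering vector)** *A vector $v\in\mathbb R^m$ is $\rho$-covering if for every $s\in\mathcal A^n$ there is $s'\in\mathcal A^n$, $s'\ne s$, such that $C(s'-s)$ is within distance $\rho$ of $v$ or of $-v$.*

Every $c_i$ is covering. We shall prove a converse for short vectors. For admissible $d$ and $f$, define the box $B_d=\{s\in\mathcal A^n:s+d\in\mathcal A^n\}$ and the vector $\mu=\mu(d,f)$ with entries

$$\mu_i=\max(0,d_i,f_i)+\min(0,d_i,f_i).$$

**Lemma 1** *Let $D$ be a set of admissible vectors. Suppose that the boxes $B_d$, $d\in D$, are pairwise disjoint, that the same holds for the boxes $B_f$, $f\in-D$, and that the two families together cover $\mathcal A^n$. Let $\omega(z)=\sum_{i\ne j}\alpha_{ij}z_iz_j$ for real $\alpha_{ij}$. Put*

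- *$\Theta(s)=\omega(d)$ if $s$ lies in just one box $B_d$, $d\in\pm D$;*
- *$\Theta(s)=\omega(d)+\omega(f)-\omega(\mu(d,f))$ if $s\in B_d\cap B_f$, $d\in D$, $f\in-D$.*

*Then $\sum_{s\in\mathcal A^n}\Theta(s)=0$.*

PROOF. Let $\tilde s_i=M-1-2s_i$. The coordinates of a uniform point of a box are independent, and $\omega$ has no diagonal terms. So the average of $\omega(\tilde s)$ over a box equals $\omega$ evaluated at the average of $\tilde s$.

On a non-empty $B_d\cap B_f$, the coordinate $s_i$ ranges from $-\min(0,d_i,f_i)$ to $M-1-\max(0,d_i,f_i)$. Hence the average of $\tilde s$ there is $\mu(d,f)$. In the same way it is $d$ on $B_d$ and $0$ on $\mathcal A^n$. The hypotheses give

$$1=\sum_{d\in D}\mathbf 1_{B_d}+\sum_{f\in-D}\mathbf 1_{B_f}-\sum_{d\in D,\,f\in-D}\mathbf 1_{B_d\cap B_f}.$$

Multiply by $\omega(\tilde s)$ and sum over $s$. ■

The form $\omega$ will be built from the following quadratic form. Given $v$ of length $R>0$, let $z^\perp$ be the part of $z$ orthogonal to $v$, and set

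$$q(z)=\|z^\perp\|^2+\frac{\|z\|^2}{2R}.\tag{3}$$

**Lemma 2** *Let $R\ge3/2$, $g\ge0$ and $\|v'-v\|^2+g^2\le1$. If $\|z\|\ge R-g$, $\|z\|^2\ge21/4$ and $q(z)\le q(v')$, then one of $\pm z$ is within $3/2+g^2/2$ of $v$.*

PROOF. We may assume that the angle $\theta$ between $z$ and $v$ is at most $\pi/2$. Write $t=\|z\|-R\ge-g$, $y=\|z^\perp\|$ and $h=\|v'-v\|$. Let $a$ be the component of $v'-v$ along $v$. Then

$$q(z)-q(v)=y^2+t+\frac{t^2}{2R},\qquad q(v')-q(v)=h^2-a^2+a+\frac{h^2}{2R}.$$

Since $a-a^2\le1/4$, we obtain

$$y^2+t\le h^2+\frac14+\frac{h^2-t^2}{2R}.\tag{4}$$

If $t\ge0$, the right side is at most $19/12$, and it is at most $5/4$ when $t\ge1$. Thus $t\le5/4$ and $y^2\le19/12-t$. If $t<0$, then $R>\|z\|>2.29$, and (4) gives $y^2\le g+0.25+1.22(1-g^2)\le1.7$.

In both cases $\sin^2\theta\le1.7/5.25$, so $\cos\theta\ge9/11$. Therefore

$$\|z-v\|^2=t^2+\frac{2}{1+\cos\theta}\,\frac{R}{\|z\|}\,y^2\le t^2+1.1\,\frac{R}{\|z\|}\,y^2 .$$

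For $0\le t\le5/4$ this is at most $t^2+1.1(19/12-t)<9/4$. For $t<0$ we have $R/\|z\|\le1+0.44g$, so it is at most

$$g^2+0.83g+1.87\le\tfrac94+\tfrac32g^2\le\left(\tfrac32+\tfrac12g^2\right)^2 .$$

The first inequality holds because $0.5g^2-0.83g+0.38$ has no real root. ■

**Theorem 1** *Let $\rho>0$ and $\Delta>5\rho/2$. If $v$ is $\rho$-covering and $\|v\|\le\min_i\|c_i\|$, then $v$ is within $3\rho/2$ of one of the vectors $\pm c_i$.*

PROOF. Scale so that $\rho=1$, and suppose that the conclusion fails. We have $R=\|v\|\ge\Delta-1>3/2$.

Let $D$ be the set of admissible $d$ with $\|Cd-v\|\le1$. If two distinct $d,d'\in D$ had intersecting boxes, then $d-d'$ would be admissible with $\|C(d-d')\|\le2<\Delta$, which is impossible. The same applies to $-D$. Since $v$ is covering, Lemma 1 applies. We use it with

$$\omega(z)=q(Cz)-\sum_i z_i^2\,q(c_i),$$

and reach a contradiction by showing that $\Theta(s)<0$ for every $s$.

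Lemma 2 with $g=0$, $z=c_i$ and $v'=Cd$, $d\in D$, together with the evenness of $q$, shows that

$$q(c_i)>q(Cd)\ge0\quad\text{for all }i\text{ and all }d\in\pm D.\tag{5}$$

Hence $\Theta(s)<0$ whenever $s$ lies in just one box. For $s\in B_d\cap B_f$ we have

$$\Theta(s)=q(Cd)+q(Cf)-q(C\mu)-\sum_iw_i\,q(c_i),\qquad w_i=d_i^2+f_i^2-\mu_i^2 .$$

Here $w_i=\min(d_i^2,f_i^2)$ if $d_if_i\ge0$, and $w_i=2|d_if_i|$ otherwise. There are three cases.

*Case $\sum w_i=0$.* The supports of $d$ and $f$ are disjoint, so $d+f$ is admissible. But $\|C(d+f)\|\le2$, so this case does not occur.

*Case $\sum w_i\ge2$.* Then $\Theta(s)<0$ by (5).

*Case $\sum w_i=1$.* The supports meet in a single index $i$, where $d_i$ and $f_i$ have the same sign and one of them has modulus 1. Let $p=\pm e_i$ be the coordinate vector with that sign. Then $\mu=d+f-p$, and $\mu$ is admissible. So are $d-p$ and $f-p$, since $d=p$ or $f=p$ would put $\pm c_i$ within distance 1 of $v$. Define

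$$\gamma=\tfrac12C(d+f),\quad v'=\tfrac12C(d-f),\quad z=Cp-\gamma,\quad g=\|\gamma\|.$$

Then $Cd=\gamma+v'$, $Cf=\gamma-v'$, $Cp=\gamma+z$ and $C\mu=\gamma-z$. The parallelogram law gives

$$\Theta(s)=2\big(q(v')-q(z)\big),$$

$$\|v'-v\|^2+g^2=\tfrac12\big(\|Cd-v\|^2+\|Cf+v\|^2\big)\le1,$$

$$\|z\|^2+g^2=\tfrac12\big(\|Cp\|^2+\|C\mu\|^2\big)\ge\tfrac{25}{4}.$$

Also $\|z\|\ge\|c_i\|-g\ge R-g$.

Suppose $\Theta(s)\ge0$. By Lemma 2, one of $\pm z$ is within $3/2+g^2/2$ of $v$. As $\|v'-v\|\le\sqrt{1-g^2}\le1-g^2/2$, it is within $5/2$ of $v'$. However, $v'-z=C(d-p)$ and $v'+z=-C(f-p)$ both have length at least $\Delta>5/2$. So $\Theta(s)<0$ in this case too. ■

Theorem 1 locates a basis vector only approximately. The next step turns this into exact information about the inputs, which prevents errors from accumulating.

**Definition 2 (Ruling)** *A ruling of a finite set $U\subset\mathbb R^m$ with vector $v$ is a partition of $U$ into ordered $M$-tuples $(u_0,\dots,u_{M-1})$ in which every step $u_{j+1}-u_j$ is within $2\varepsilon$ of $v$. It is shortest if $\|v\|$ is minimal over all rulings of $U$.*

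**Corollary 1** *Let $\Delta>10\varepsilon$ and $U=\{u(s):s\in\mathcal A^n\}$, where $\|u(s)-Cs-b\|\le\varepsilon$. The tuples of a shortest ruling correspond to the lines of $\mathcal A^n$ parallel to one coordinate axis, all traversed in the same direction.*

PROOF. The lines parallel to the $i$th axis give a ruling with vector $c_i$. So the vector $v$ of a shortest ruling satisfies $\|v\|\le\min_i\|c_i\|$. Each of its steps $u(s)\to u(s')$ has $\|C(s'-s)-v\|\le4\varepsilon$, so $v$ is $4\varepsilon$-covering. By Theorem 1, after reflecting a component if necessary, $\|v-c_i\|\le6\varepsilon$ for some $i$. Every step therefore satisfies

$$\|C(s'-s)-c_i\|\le10\varepsilon<\Delta\le\|c_i\|.\tag{6}$$

Form the directed graph on $\mathcal A^n$ whose arcs are these steps together with all arcs $s\to s+e_i$. If $s\to s'$ is a step and $s+e_i\in\mathcal A^n$, then (6) forces $s'=s+e_i$. So all out-degrees are at most one, and likewise all in-degrees. By (6), $\langle Cs,c_i\rangle$ increases strictly along every arc.

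The graph is thus a disjoint union of directed paths. Such a graph has at most one partition into paths of $M$ vertices, so the two rulings coincide. ■

**Theorem 2 (Case $\varepsilon<\Delta/10$)** *Suppose that a complete model with $\Delta>10\varepsilon$ fits the data. Then the data, $M$ and $\varepsilon$ determine $S$ up to equivalence. They also determine each $c_i$ to within $2\varepsilon/(M-1)$, up to the corresponding order and signs.*

PROOF. Samples with the same input are at most $2\varepsilon$ apart, and samples with different inputs are more than $8\varepsilon$ apart. We can therefore group the samples by input and keep one representative $u(s)$ of each group.

By Corollary 1, a shortest ruling reveals one component exactly. The first points of its tuples form a complete data set for the other $n-1$ components. The noise level is still $\varepsilon$, and the minimum distance is no smaller. By induction we recover those components on the first points, and they are constant on each tuple.

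Finally, $\hat c_i=\big(u((M-1)e_i)-u(0)\big)/(M-1)$ has the stated accuracy. ■

This accuracy cannot be improved even when $S$ is known. For a unit vector $a$, replacing $(c_i,b)$ by $(c_i\pm2\varepsilon a/(M-1),\,b\mp\varepsilon a)$ moves no point by more than $\varepsilon$, so both choices fit the noiseless data.

The proof gives the following procedure.

**Algorithm 1 (Extraction by Shortest Rulings)**

1. *Group the samples that lie within $2\varepsilon$ of each other. Let $U$ contain one point from each group.*
2. *Fix $u^*\in U$. For each $w=u-u^*$ with $u\in U\setminus\{u^*\}$, form the graph $\Gamma_w$ on $U$ with an arc $x\to x'$ whenever $\|x'-x-w\|\le4\varepsilon$.*
3. *If $\Gamma_w$ can be cut into paths of $M$ vertices, find the shortest vector within $2\varepsilon$ of all their steps, if there is one. Keep the ruling with the shortest vector over all $w$.*
4. *Record the position of each point in its tuple. Replace $U$ by the set of first points, and return to Step 2 if $|U|>1$.*
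5. *Working backwards, copy the components of each first point to the rest of its tuple, and then to all samples in each group.*

Steps 2 and 3 do find a shortest ruling. The points of $U$ are more than $8\varepsilon$ apart, so each $\Gamma_w$ is a union of disjoint directed paths and can be cut in at most one way. Every ruling, reversed if necessary, has a step $w$ leaving $u^*$, and all its steps then belong to $\Gamma_w$.

With $L=M^n$, the cost is $O(mKL+mL^3)$ operations plus fewer than $2L$ convex programs. Each program projects the origin onto an intersection of fewer than $L$ balls.

We now turn to the limits of any method.

**Theorem 3 (Case $\varepsilon=\Delta/6$)** *For $M=2$, $n\ge3$ and any $m$, there are two complete models that fit the same data, both satisfy (2) and $\Delta=6\varepsilon$, and have inequivalent component matrices.*

PROOF. It suffices to take $m=1$ and $\varepsilon=1$. For $n=3$ let $C=[20,100,126]$, $b=0$, and $C'=[24,104,122]$, $b'=-2$.

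| data | −1 | 21 | 101 | 120 | 126 | 145 | 225 | 247 |
|---|---|---|---|---|---|---|---|---|
| $s$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
| $Cs+b$ | 0 | 20 | 100 | 120 | 126 | 146 | 226 | 246 |
| $s'$ | 000 | 100 | 010 | 001 | 110 | 101 | 011 | 111 |
| $C's'+b'$ | −2 | 22 | 102 | 120 | 126 | 144 | 224 | 248 |

Both models fit, and both have $\Delta=6$. The first and fourth inputs differ in two components in $S$ but in only one in $S'$, so the matrices are inequivalent.

A violation of (2) would be a non-trivial relation among the weights with integer coefficients in $[-2,2]$. Reducing modulo 20 for $C$, or modulo 8 for $C'$, shows that its third coefficient is zero. The other two then vanish as well. For $n>3$, append the weights $10^3,10^4,\dots$ to both bases. ■

In this example the two bases are still close. At a larger constant noise level they can be very far apart.

**Theorem 4 (Case $\varepsilon=O(\Delta)$)** *For all integers $M,r\ge2$ there is a constant $\kappa$ such that the following holds for all sufficiently large $n$. There are two complete models with $m=1$ and bases $C,C'$ for which:*

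- *both bases satisfy (2) and have minimum distance at least 1;*
- *both constellations have diameter at most $\kappa M^n$;*
- *both models fit the same data with $\varepsilon=\kappa$;*
- *some $c_i$ is at distance at least $M^{(1-1/r)n}/\kappa$ from every $\pm c'_j$.*

PROOF. Let $J=2^{r-1}$. Write $n=r\ell+\lambda+J$, where $M^\lambda\ge16r$ and $\lambda$ is bounded in terms of $M$ and $r$. Put

$$N=M^\ell,\quad V=N^{r-1},\quad G=2rN^r,\quad H=M^\lambda N^r\ge8G .$$

*Common weights.* Let $a_i=V+N^{i-1}$ and $N_i=N$ for $1\le i<r$. Let $a_r=V$ and $N_r=M^\lambda N$. Both bases contain the $n-J$ weights $a_iM^j$, $0\le j<\log_MN_i$, each of which is at most $H/2$. They generate

$$Z=\Big\{\sum_ia_ix_i:\ x_i\in\{0,\dots,N_i-1\}\Big\}.$$

The partial sums over $i<r$ lie in $[0,G]$ and represent each residue modulo $V$ exactly once. So $Z$ has no repeated points, lies in $[0,H+G]$, and contains every integer of $[G,H)$.

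*Remaining weights.* For $I\subseteq\{1,\dots,r\}$ put $g_I=g_0+\sum_{i\in I}a_i$, where $g_0=H-2G$. Then $g_0\le g_I\le H-G$. The first basis takes the $J$ weights with $|I|$ even, and the second takes those with $|I|$ odd. Let $P$ and $P'$ be the two constellations, counted with multiplicity.

Let $\Phi(y)=1+y+\dots+y^{M-1}$. Then

$$\prod_{|I|\text{ even}}\Phi\Big(y_0\prod_{i\in I}y_i\Big)-\prod_{|I|\text{ odd}}\Phi\Big(y_0\prod_{i\in I}y_i\Big)=F(y_0,\dots,y_r)\prod_{i=1}^r(1-y_i)$$

for a polynomial $F$ depending only on $M$ and $r$, because the left side vanishes whenever $y_i=1$ for some $i\ge1$. The generating polynomial of $Z$ is $\prod_i(1-y^{a_iN_i})/(1-y^{a_i})$. Hence

$$\sum_{p\in P}y^p-\sum_{p\in P'}y^p=F(y^{g_0},y^{a_1},\dots,y^{a_r})\prod_{i=1}^r(1-y^{a_iN_i}).\tag{7}$$

The sum of the absolute coefficients on the right is bounded independently of $n$. So the counting functions $\#\{p\in P:p\le x\}$ and $\#\{p\in P':p\le x\}$ differ by at most a constant $\beta=\beta(M,r)$.

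*Matching the points.* In both bases, the sums generated by the weights $g_I$ have minimum $0$ and the same maximum $T$. All other sums lie in $[g_0,T-g_0]$. So $P$ and $P'$, and their counting functions, agree outside $\mathcal I=[g_0,T+3G]$. Consecutive sums differ by at most $H-G$. Hence both $P$ and $P'$ contain every integer of $[G,T+H)$, an interval that includes $\mathcal I$.

Let $p_j$ and $p'_j$ be the $j$th smallest points, and suppose, by symmetry, that $p_j<p'_j$. The counting functions differ at every integer of $[p_j,p'_j)$. These integers therefore lie in $\mathcal I$, and so in $P$. At $p'_j-1$ the counting functions then differ by at least $p'_j-p_j$. Thus $|p_j-p'_j|\le\beta$ for all $j$.

*Separating the points.* Multiply all weights by $W=M^J$. In each basis, add $M^{j-1}$ to the $j$th of the weights $Wg_I$, listing $I=\emptyset$ first. The residue of a point modulo $W$ now determines these $J$ components. Since $Z$ has no repetitions, the $M^n$ points are distinct integers.

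Matched points differ by at most $W\beta+W-1$. The weight $Wg_0+1$ is at distance at least $WV$ from every weight of the second basis, and from their negatives.

Finally, double all weights and perturb them slightly so that those of each basis are rationally independent. This gives (2) and keeps $\Delta\ge1$. Take the midpoints of matched pairs as the data. The diameters are $O(H)=O(M^n)$ and $V=\Omega(M^{(1-1/r)n})$, with constants depending only on $M$ and $r$. ■

No weight exceeds the diameter. So, among constellations of diameter $O(M^n)$, the exponent $1-1/r$ approaches the largest possible value as $r$ grows.

## 4. NUMERICAL EXAMPLES

Take $M=2$ and the data $0,1,\dots,7$. For every $\varepsilon>0$ they are fitted by a small perturbation of $C=[1,2,4]$ that satisfies (2). The most frequent differences are $\pm1,\pm2,\pm3$, so the frequency rule returns a wrong basis. For small $\varepsilon$, Algorithm 1 forms, up to reversal, the pairs $(0,1),(2,3),(4,5),(6,7)$, then $(0,2),(4,6)$, then $(0,4)$. This is the correct factorization.

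The same data show why Theorem 2 assumes completeness. If the point 0 is removed, the offsets $b=0$ and $b=1$ both fit exactly, with inequivalent components.

The instability in Theorem 4 does not require a large noise constant. Repeat its construction with $M=r=2$, $N=2^\ell\ge4$, $N_2=4N$ and $g_0=3N^2/2$, so that $n=2\ell+4$. The right side of (7) becomes

$$y^{g_0}(1-y^{N^2+N})(1-y^{4N^2}),$$

so $\beta=1$. The set $Z$ contains all integers of $[N^2,4N^2)$, and every $g_I$ is at most $3N^2$. Both constellations therefore contain all integers of $[N^2,7N^2]$, which includes the four exponents above, and the matching argument applies.

After the separation step with $W=4$, and without the final doubling and perturbation, both bases have distinct integer subset sums. They fit common data with $\varepsilon=3.5$, yet one weight is ambiguous by at least $4N=2^{n/2}$. For $n=8$ the bases are

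$$C=[16,20,32,40,64,128,97,134],\qquad C'=[16,20,32,40,64,128,117,114].$$

For $n=40$ the same noise level leaves a weight ambiguous by more than $10^6$.

## 5. CONCLUSIONS

For complete data with equally spaced levels and Euclidean-bounded noise, the worst-case margin for exact blind recovery is a constant fraction of the minimum distance, uniformly in $m$, $n$ and $M$. Below $\Delta/10$ the components are recovered exactly, and the basis is estimated with the same worst-case accuracy as if they were known. At a constant multiple of $\Delta$ the error in the basis can be exponential in $n$.

The exact fraction is not determined here. It lies between $1/10$ and $1/6$ for three or more binary components, and between $1/10$ and $1/2$ in general. Our proof also leaves open whether a uniform margin exists for other norms.
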